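# Conic Lower Bounds for Every Nondegenerate Covariance Update under Connected Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Nohadani and Sharma gave a conservative second-order cone reformulation of a linear constraint over ellipsoids whose covariance matrix is updated by past realizations. We bound how far it can be improved. The bounds hold for all data such that the dimension is at least two, the ellipsoids stay full-dimensional, and each realization enters the next matrix with positive weight. Decisions are unrestricted. From three periods on, every second-order cone reformulation with relative error $\varepsilon$ has size $\Omega(\varepsilon^{-1/20}/\log(1/\varepsilon))$. From twelve periods on, no semidefinite reformulation of finite size is exact.

**Keywords** Robust Optimization · Connected Sets · Conic Representability

## 1 Introduction

Robust optimization is practical largely because many robust constraints can be handed to a conic solver. A linear constraint over an ellipsoid, for instance, becomes one second-order cone (SOC) constraint [2]. In multiperiod models, however, the set for one period often depends on earlier observations [12].

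Nohadani and Sharma [14] call such sets connected uncertainty (CU) sets. They require

$$\sum_{t=1}^T \mathbf d_t^\top \mathbf x_t\le B \tag{C-RO}$$

for all realizations $\mathbf d_t\in\mathbb R^m$. They obtain exact counterparts when the past moves the right-hand side of a polyhedron or the center of an ellipsoid. They also let the past change the shape of the ellipsoid. With $\mathbf e_t=\mathbf d_t-\boldsymbol\mu_t$, this model reads

$$\mathbf e_t\mathbf e_t^\top\preceq r_t^2\boldsymbol\Sigma_t,\qquad \boldsymbol\Sigma_{t+1}=a_t\boldsymbol\Sigma_t+f_t\mathbf e_t\mathbf e_t^\top+\mathbf C_t, \tag{1}$$

where $r_t>0$, $a_t,f_t\ge0$ and $\mathbf C_t\succeq0$. Here they obtain only a conservative SOC system (Theorem 2 of the journal version, which revises Proposition 6 of the preprint). One may hope that a better derivation removes the conservatism, at least for favorable data such as small $f_t$ or constant coefficients.

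We show that it cannot. Call an instance **nondegenerate** if $m\ge2$, $\boldsymbol\Sigma_1\succ0$, and for every $t<T$ we have $f_t>0$ and either $a_t>0$ or $\mathbf C_t\succ0$. For *every* nondegenerate instance, with $(\mathbf x,B)$ unrestricted, we prove the following.

- If $T\ge3$, an SOC reformulation with relative error $\varepsilon$ needs size at least a fixed power of $1/\varepsilon$ (Theorem 1).
- If $T\ge12$, no semidefinite programming (SDP) reformulation is exact (Theorem 2).

Two examples show the scope and the mechanism.

**Example 1:** An investor tracks two assets with an exponentially weighted covariance estimate, say $a_t=0.94$, $f_t=0.06$, $\mathbf C_t=0$ and $\boldsymbol\Sigma_1\succ0$. With monthly periods, Theorem 1 applies to a quarterly plan and Theorem 2 to an annual one. The same holds for multivariate GARCH models of scalar BEKK type [8] with positive coefficients and $\boldsymbol\Sigma_1\succ0$.

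**Example 2:** Take $m=T=2$, $\boldsymbol\Sigma_1=\mathbf I$, $a_1=f_1=r_t=1$, $\mathbf C_1=0$, $\mathbf x_1=(1,0)$ and $\mathbf x_2=(0,1)$. If $\mathbf e_1=(\sqrt{1-z^2},z)$, the largest value of $\sum_t\mathbf e_t^\top\mathbf x_t$ is

$$\sqrt{1-z^2}+\sqrt{1+z^2}=2-z^4/4+O(z^8).$$

The immediate loss and the later gain cancel to second order. This cancellation can be arranged in any two consecutive periods of any nondegenerate instance. Our proofs couple such pairs of periods at widely separated scales, so that the data disappear in the limit.

The closest earlier lower bounds concern particular cones. Fawzi [9] showed that the $3\times3$ semidefinite cone has no exact SOC representation. Scheiderer [16] found the first convex semialgebraic sets without an SDP representation. Later examples include separable states [10], copositive cones [5, 13] and some hyperbolicity cones [15]. These results do not address the sets (1).

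We borrow factorizations from [11, 17], their rescaling from [7], and the approximation of the disc from [3]. We also use Scheiderer's idea of magnifying at a generic point [16, 10] and a polynomial of Ahmadi, Dibek and Hall [1].

**Notation.** Vectors and matrices are bold, and $\mathbf A\cdot\mathbf M=\operatorname{tr}\mathbf A\mathbf M$. A *path* is a sequence $\mathbf e=(\mathbf e_1,\dots,\mathbf e_T)$ satisfying (1). The set $\mathcal W$ of paths is compact, symmetric and contains $0$. We write $h(\mathbf x)=\max_{\mathbf e\in\mathcal W}\mathbf e^\top\mathbf x$, and $\mathcal A$ for the family of affine functions that are nonnegative on $\mathcal W$.

## 2 Matrix Dependence

Constraint (C-RO) is equivalent to $\boldsymbol\mu^\top\mathbf x+h(\mathbf x)\le B$. A *reformulation* is a conic system in $(\mathbf x,B)$ and any number of auxiliary variables. Its coefficients may depend arbitrarily on the data. It has *relative error* $\varepsilon$ if

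$$\boldsymbol\mu^\top\mathbf x+(1+\varepsilon)h(\mathbf x)\le B\ \Longrightarrow\ (\mathbf x,B)\text{ is accepted}\ \Longrightarrow\ \boldsymbol\mu^\top\mathbf x+h(\mathbf x)\le B.$$

It is *exact* if $\varepsilon=0$. The size of an SDP system is the total order of its matrix inequalities. The size of an SOC system is the total dimension of its cones. An SOC system of size $k$ can be written with $O(k)$ matrix blocks of order at most two [3, 9].

It suffices to treat $m=2$ and $r_t=1$. Indeed, replacing $\boldsymbol\Sigma_t$ by $r_t^2\boldsymbol\Sigma_t$ removes the radii. Moreover, the projections of the paths onto their first two coordinates are exactly the paths of the instance formed by the leading $2\times2$ blocks. Setting the other coordinates of each $\mathbf x_t$ to zero thus gives a reformulation of that instance. Both steps preserve nondegeneracy, which we assume until Sect. 4.4.

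### 2.1 Factorization

A *factorization of order $k$* of a nonnegative matrix $S$ is a representation $S_{ij}=\mathbf A_i\cdot\mathbf M_j$ by positive semidefinite $k\times k$ matrices. The next two lemmas are standard [7, 11], and we include their short proofs.

**Lemma 1** *Suppose a block-diagonal matrix inequality is a reformulation with relative error $\varepsilon$. Then the matrix $F(\mathbf e)+\varepsilon F(0)$, indexed by $F\in\mathcal A$ and $\mathbf e\in\mathcal W$, has a factorization with the same block orders and one extra scalar block.*

*Proof* Substitute $B=\boldsymbol\mu^\top\mathbf x+1$ and call the resulting inequality $\mathbf L(\mathbf x,\mathbf y)\succeq0$. Restrict it to the affine hull of its solution set and remove the common kernel of each block. It is then strictly feasible. For each path, $1-\mathbf e^\top\mathbf x$ is nonnegative on the solutions. Conic duality therefore gives

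$$1-\mathbf e^\top\mathbf x=\mathbf L(\mathbf x,\mathbf y)\cdot\mathbf M(\mathbf e)+s(\mathbf e),\qquad \mathbf M(\mathbf e)\succeq0,\ s(\mathbf e)\ge0.$$

Let $F=b-\mathbf e^\top\mathbf x\in\mathcal A$, so that $b\ge h(\mathbf x)$. If $b=0$, then $F$ vanishes on $\mathcal W$ by symmetry. Otherwise $\mathbf x/((1+\varepsilon)b)$ is accepted. Apply the identity at this point and multiply by $(1+\varepsilon)b$. □

**Lemma 2** *If a finite matrix with entries in $[0,1]$ has a factorization of order $k$, it has one with $\operatorname{tr}\mathbf A_i\le1$ and $\operatorname{tr}\mathbf M_j\le k$.*

*Proof* Restrict all factors to the sum of the ranges of the $\mathbf M_j$. Let $\bar{\mathbf M}$ maximize the determinant on the convex hull of the $\mathbf M_j$. After a congruence, $\bar{\mathbf M}=\mathbf I$. First-order optimality gives $\operatorname{tr}\mathbf M_j\le k$, and $\operatorname{tr}\mathbf A_i=\mathbf A_i\cdot\bar{\mathbf M}\le1$. □

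For a family $\mathcal F$ of nonnegative functions, let $\operatorname{rk}\mathcal F$ be the least $k$, possibly infinite, such that every finite matrix of values $F_i(\mathbf z_j)$ has a factorization of order $k$. By Lemma 2 and compactness, the finite matrices with such a factorization form a closed set. Hence **bounds on $\operatorname{rk}$ pass to limits**.

### 2.2 Two-Period Blocks

We now extend Example 2 to arbitrary data. Fix $t<T$ and a reference path for the periods before $t$. Let $\bar{\boldsymbol\Sigma}\succ0$ be its covariance matrix at $t$. A *frame* is a basis $(\mathbf p,\mathbf q)$ of $\mathbb R^2$ that is orthonormal for $\bar{\boldsymbol\Sigma}$.

For any path, let $\Delta$ be the distance of its first $t-1$ periods from the reference, and put $\mathbf E=\boldsymbol\Sigma_t-\bar{\boldsymbol\Sigma}$. Once the reference is extended, $\Delta^+$ and $\mathbf E^+$ denote the same quantities at $t+2$. Constants in $O(\cdot)$ may depend on the data, the reference and the frames, but are uniform over $\mathcal W$.

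**Lemma 3** *Fix a frame and put $z=\mathbf q^\top\mathbf e_t$. There exist a two-period extension of the reference, affine functions $X,G$ of the path, a bounded function $N\ge0$ and a constant $\kappa>0$ with the following properties.*

*(a) $X=z^2+O(N+\Delta|z|+\Delta^2)$ and $G=N-2z\,\mathbf p^\top\mathbf E\mathbf q+O(\Delta\sqrt N+\Delta^2)$.*

*(b) $\sqrt\kappa\,z^2\le\sqrt N+O(N+\Delta)$. In particular, $z^2=O(\sqrt N+\Delta)$.*

*(c) If $t+2\le T$, then $\Delta^+=O(|z|+\sqrt N+\Delta)$ and $\mathbf E^+=z\mathbf D+O(\sqrt N+\Delta)$ for a fixed indefinite matrix $\mathbf D$.*

*(d) Every past with small $\Delta$ can be continued, with any prescribed small $z$, so that $\sqrt N=\sqrt\kappa\,z^2+O(z^4+\Delta)$.*

*Proof* Write $a,f,\mathbf C$ for the coefficients of period $t$. Put

$$\xi=\mathbf p^\top\mathbf e_t,\quad \psi=\mathbf q^\top\mathbf e_{t+1},\quad \mathbf v=\xi\mathbf p+z\mathbf q,\quad \gamma=\sqrt{a+\mathbf q^\top\mathbf C\mathbf q}>0,$$

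so that $\mathbf e_t=\bar{\boldsymbol\Sigma}\mathbf v$. Extend the reference by $\bar{\mathbf e}_t=\bar{\boldsymbol\Sigma}\mathbf p$ and $\bar{\mathbf e}_{t+1}=\bar{\boldsymbol\Sigma}_{t+1}\mathbf q/\gamma$. This is feasible because $\mathbf q^\top\bar{\boldsymbol\Sigma}_{t+1}\mathbf q=\gamma^2$. Define

$$s=1+\mathbf v^\top\mathbf E\mathbf v-\xi^2-z^2,\qquad s'=\gamma^2+a\,\mathbf q^\top\mathbf E\mathbf q+fz^2-\psi^2.$$

The inequality $2\mathbf v^\top\mathbf e_t\le1+\mathbf v^\top\boldsymbol\Sigma_t\mathbf v$ gives $s\ge0$, and $\psi^2\le\mathbf q^\top\boldsymbol\Sigma_{t+1}\mathbf q$ gives $s'\ge0$.

The matrix $\mathbf E$ is a polynomial in the past and is $O(\Delta)$. Its linearization $\hat{\mathbf E}$ at the reference satisfies $\mathbf E-\hat{\mathbf E}=O(\Delta^2)$. Set

$$\begin{aligned}
N&=s+(1-\xi)^2+\big[s'+(\gamma-\psi)^2\big]/f,\\
X&=2(1-\xi)+\mathbf p^\top\hat{\mathbf E}\mathbf p,\\
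G&=X+\big[2\gamma(\gamma-\psi)+a\,\mathbf q^\top\hat{\mathbf E}\mathbf q\big]/f.
\end{aligned}$$

The definitions of $s$ and $s'$ can be rearranged as

$$\begin{aligned}
2(1-\xi)&=z^2+s+(1-\xi)^2-\mathbf v^\top\mathbf E\mathbf v,\\
2\gamma(\gamma-\psi)&=-fz^2+s'+(\gamma-\psi)^2-a\,\mathbf q^\top\mathbf E\mathbf q.
\end{aligned}\tag{2}$$

*Part (b).* By (2), $1-\xi=z^2/2+O(N+\Delta)$ and $\gamma-\psi=-fz^2/(2\gamma)+O(N+\Delta)$. With $\kappa=(1+f/\gamma^2)/4$, this gives

$$\sqrt{N-s-s'/f}=\sqrt\kappa\,z^2+O(N+\Delta), \tag{3}$$

which implies (b).

*Part (a).* Expanding $\mathbf v$ and using (b) and $|1-\xi|\le\sqrt N$, we obtain

$$\mathbf v^\top\mathbf E\mathbf v-\mathbf p^\top\mathbf E\mathbf p=2z\,\mathbf p^\top\mathbf E\mathbf q+O(\Delta\sqrt N+\Delta^2).$$

Substituting this and (2) into $X$ and $G$ proves (a). In $G$, the two terms $z^2$ cancel.

*Part (c).* Let $\approx$ denote equality up to $O(\sqrt N+\Delta)$. Then $z^2\approx0$ and $\mathbf e_t\approx\bar{\mathbf e}_t+z\bar{\boldsymbol\Sigma}\mathbf q$. The matrix $\boldsymbol\Sigma_{t+1}-\mathbf e_{t+1}\mathbf e_{t+1}^\top$ is bounded and positive semidefinite, and its quadratic form at $\mathbf q$ is $s'$. It therefore maps $\mathbf q$ to a vector of norm $O(\sqrt{s'})$. Hence

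$$\gamma\mathbf e_{t+1}\approx\psi\mathbf e_{t+1}\approx\boldsymbol\Sigma_{t+1}\mathbf q\approx\gamma\bar{\mathbf e}_{t+1}+fz\bar{\mathbf e}_t.$$

This bounds $\Delta^+$. Two applications of (1) give $\mathbf E^+\approx z\mathbf D$, where

$$\mathbf D=\bar{\mathbf e}_t\mathbf g^\top+\mathbf g\bar{\mathbf e}_t^\top,\qquad \mathbf g=f\big(a_{t+1}\bar{\boldsymbol\Sigma}\mathbf q+f_{t+1}\bar{\mathbf e}_{t+1}/\gamma\big).$$

We have $\mathbf q^\top\bar{\mathbf e}_t=0$ and $\mathbf q^\top\mathbf g=f(a_{t+1}+f_{t+1})>0$. Thus $\bar{\mathbf e}_t\neq0$ and $\mathbf g$ are independent, and $\mathbf D$ is indefinite.

*Part (d).* The implicit function theorem gives $\xi=1+O(z^2+\Delta)$ with $\mathbf e_t^\top\boldsymbol\Sigma_t^{-1}\mathbf e_t=1$. Expanding the inverse in $\mathbf E$ shows that $s=O(\Delta^2)$. Take $\mathbf e_{t+1}=\boldsymbol\Sigma_{t+1}\mathbf q/\sqrt{\mathbf q^\top\boldsymbol\Sigma_{t+1}\mathbf q}$. Then $s'=0$ and $\psi=\gamma+O(z^2+\Delta)$. So $N=O(z^4+\Delta^2)$, and (3) gives (d). □

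We will also use the following observation. If $\mathbf p^\top\mathbf D\mathbf q=0$ for all frames, then $\mathbf D$ is a multiple of $\bar{\boldsymbol\Sigma}$. Hence, **for any indefinite $\mathbf D$, some frame has $\mathbf p^\top\mathbf D\mathbf q>0$**. This lets us couple each block to the preceding one.

## 3 SOC Reformulations with CU Sets

This section shows that three periods reproduce the squared vertical distance between a point and a line in the plane. We first show that SOC factorizations approximate this function poorly.

### 3.1 Points and Lines

The proof compares the factors under two distributions, as is usual for nonnegative factorizations [6]. The comparison rests on the classical smoothing property of the Radon transform.

**Lemma 4** *Let $0<\eta\le1/12$. Let $S$ have rows $(\alpha,\beta)\in[1,2]\times[0,1]$ and columns $\boldsymbol\zeta\in[0,1]\times[0,4]$, with*

$$|S-(\zeta_2-\alpha\zeta_1-\beta)^2|\le\eta.$$

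*If every finite submatrix has a factorization with $k$ blocks of order at most two, then $k\log(k/\eta)\ge c\,\eta^{-1/4}$ for an absolute constant $c>0$.*

*Proof* We first pass to scalar factors. Factor $S$ on a fine grid and extend the factors as step functions. The error is then at most $2\eta$. By Lemma 2, each block may be taken with $\operatorname{tr}\mathbf A\le17$ and $\operatorname{tr}\mathbf M\le2$. Its contribution has the form $\frac12\operatorname{tr}\mathbf A\operatorname{tr}\mathbf M\,(1+\mathbf u^\top\mathbf v)$, with $\mathbf u=\mathbf u(\mathbf A)$ and $\mathbf v=\mathbf v(\mathbf M)$ in the unit disc.

By [3], some polygon between the disc and its $(1+\tau)$-multiple is the projection of a polyhedron with $O(\log(1/\tau))$ inequalities. Linear programming duality then writes $1+\tau+\mathbf u^\top\mathbf v$ as a sum of $O(\log(1/\tau))$ products of a nonnegative function of $\mathbf u$ and one of $\mathbf v$. Taking $\tau=\eta/(17k)$, we obtain

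$$S'=\sum_{i=1}^n f_i(\alpha,\beta)\,g_i(\boldsymbol\zeta),\qquad f_i,g_i\ge0,\qquad n=O(k\log(k/\eta)),$$

with error at most $\eta'=3\eta$.

For a function $U$ of a row and a column, let $I_\sigma(U)$ be its average over uniform $\alpha,\beta,\zeta_1$, with $\zeta_2=\alpha\zeta_1+\beta+\sigma$ and $0\le\sigma\le1$. Let $f,g$ be bounded complex functions, extended by zero. Taking Fourier transforms in their second variables gives

$$I_\sigma(fg)=\frac1{2\pi}\int e^{i\omega\sigma}\iint \hat f(\alpha,-\omega)\,\hat g(\zeta_1,\omega)\,e^{i\omega\alpha\zeta_1}\,d\alpha\,d\zeta_1\,d\omega.$$

The kernel $e^{i\omega\alpha\zeta_1}$ has operator norm $\sqrt{2\pi/|\omega|}$ on $L^2(\mathbb R)$, and $|e^{i\omega\sigma}-1|\le\sqrt{2|\omega|\sigma}$. The Cauchy–Schwarz inequality and Plancherel's theorem yield

$$|I_\sigma(fg)-I_0(fg)|\le2\sqrt{\pi\sigma}\,\|f\|_2\|g\|_2. \tag{4}$$

To apply (4) to factors of modulus at most one, we use

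$$\phi(u)=\frac u{1+u^2}=\int_{\mathbb R}\frac{u^{i\theta}\,d\theta}{4\cosh(\pi\theta/2)}\qquad(u\ge0),$$

where $0^{i\theta}=0$. The measure in this formula has mass $1/2$. Put $U=\sum_i\phi(f_ig_i/(5\eta'))$. Then (4) gives $|I_\sigma(U)-I_0(U)|\le2n\sqrt{\pi\sigma}$.

At offset $0$ we have $S'\le\eta'$, so $U\le1/5$. At offset $\sigma=2\sqrt{\eta'}$ we have $3\eta'\le S'\le5\eta'$. Since $\phi(u)\ge u/2$ on $[0,1]$, there $U\ge3/10$. Hence $2n\sqrt{\pi\sigma}\ge1/10$, which proves the claim. □

### 3.2 Approximation

**Theorem 1** *For every nondegenerate instance with $T\ge3$ there is $c>0$ such that, for all sufficiently small $\varepsilon>0$, every SOC reformulation of (C-RO) with relative error $\varepsilon$ has size at least*

$$c\,\varepsilon^{-1/20}/\log(1/\varepsilon).$$

*In particular, no SOC reformulation is exact.*

*Proof* Take a frame $(\mathbf p_0,\mathbf q_0)$ for $\boldsymbol\Sigma_1$ and the reference $\bar{\mathbf e}_1=\boldsymbol\Sigma_1\mathbf p_0$. Put $\xi_0=\mathbf p_0^\top\mathbf e_1$, $z_0=\mathbf q_0^\top\mathbf e_1$ and $X_0=2(1-\xi_0)$. Since $\xi_0^2+z_0^2\le1$, we have $X_0\ge z_0^2+(1-\xi_0)^2$. At $t=2$ it follows that

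$$\Delta^2=O(X_0),\qquad \mathbf E=z_0\mathbf D_0+O(X_0),$$

where $\mathbf D_0=f_1\boldsymbol\Sigma_1(\mathbf p_0\mathbf q_0^\top+\mathbf q_0\mathbf p_0^\top)\boldsymbol\Sigma_1$ is indefinite. Apply Lemma 3 at $t=2$ with a frame such that $J=2\mathbf p^\top\mathbf D_0\mathbf q>0$. This gives

$$X=z^2+O\big(N+|z|\sqrt{X_0}+X_0\big),\qquad G=N-Jz_0z+O\big(\sqrt{X_0N}+X_0\big). \tag{5}$$

For small $\eta>0$, put $\zeta_1=z_0/\eta^2$, $\zeta_2=z/\eta$ and $Y=X_0/\eta^4\ge\zeta_1^2$. For $(\alpha,\beta)\in[1,2]\times[0,1]$ and a constant $K$, consider the affine function

$$F=(\alpha^2+K\eta)Y+(1+K\eta)\frac X{\eta^2}+\frac{2\alpha}J\frac G{\eta^3}+2\alpha\beta\zeta_1-2\beta\zeta_2+\beta^2.$$

*Nonnegativity.* By (5), on all of $\mathcal W$,

$$\frac X{\eta^2}\ge\zeta_2^2-O\Big(\frac N{\eta^2}+\eta Y+\eta\zeta_2^2\Big),\qquad \frac G{\eta^3}\ge\frac N{2\eta^3}-J\zeta_1\zeta_2-O(\eta Y).$$

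As long as $K\eta\le1$, there is therefore a constant $C$, independent of $K,\alpha,\beta,\eta$, with

$$F\ge(\zeta_2-\alpha\zeta_1-\beta)^2+(K-C)\eta(Y+\zeta_2^2)+\Big(\frac1{J\eta}-C\Big)\frac N{\eta^2}.$$

Taking $K=C$ gives $F\in\mathcal A$ for all small $\eta$.

*Values.* Given $\boldsymbol\zeta\in[0,1]\times[0,4]$, take $z_0=\eta^2\zeta_1$ and $\xi_0=\sqrt{1-z_0^2}$. Continue by Lemma 3(d) with $z=\eta\zeta_2$, and then by zeros. This path does not depend on $(\alpha,\beta)$. On it, $Y=\zeta_1^2+O(\eta^4)$ and $N=O(\eta^4)$. By (5),

$$F=(\zeta_2-\alpha\zeta_1-\beta)^2+O(\eta).$$

Finally, $F(0)=O(\eta^{-4})$. With $\eta=\varepsilon^{1/5}$, the term $\varepsilon F(0)$ in Lemma 1 is also $O(\eta)$. For a reformulation of size $k$, Lemma 4 now gives $k\log(k/\eta)=\Omega(\eta^{-1/4})$, and the bound follows. □

For fixed $m$ and $T$, a power of $1/\varepsilon$ is also sufficient. An $\varepsilon/2$-net of $\mathcal W$, in the norm with unit ball $\operatorname{conv}\mathcal W$, gives a linear reformulation with at most $(1+4/\varepsilon)^{mT}$ constraints for $\varepsilon\le1$.

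## 4 SDP Reformulations with CU Sets

For $T=2$, (C-RO) is one conic quadratic inequality under ellipsoidal uncertainty, so it has an exact SDP counterpart [2, Sect. 6.5]. The squares in Lemma 4 also have a factorization of order three. To exclude SDP reformulations, we need polynomials that are not sums of squares.

### 4.1 Quartic Chains

For $\boldsymbol\theta\in\mathbb R^n_+$, let $\mathcal P(\boldsymbol\theta)$ consist of the nonnegative polynomials on $\mathbb R^n$ of the form

$$P(\boldsymbol\zeta)=c+\sum_{j=1}^n\Big[\lambda_j(\theta_j\zeta_j^4-\zeta_{j-1}\zeta_j)+\alpha_j\zeta_j^2+\beta_j\zeta_j\Big],\qquad\lambda_j>0, \tag{6}$$

where $\zeta_0=0$. This family does not involve the data, yet every nondegenerate instance with $T\ge2n$ contains it in the limit.

**Proposition 1** *If $T\ge2n$, then $\operatorname{rk}\mathcal P(\boldsymbol\theta)\le\operatorname{rk}\mathcal A$ for every $\boldsymbol\theta\in\mathbb R^n_+$.*

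*Proof* Apply Lemma 3 successively at $t=2j-1$ for $j=1,\dots,n$, and index its objects by $j$. For $j\ge2$, choose the frame so that $J_j=2\mathbf p_j^\top\mathbf D_{j-1}\mathbf q_j>0$. For $j=1$ we have $\Delta_1=0$ and $\mathbf E_1=0$.

Increasing $c$ or $\theta_j$ preserves nonnegativity. By passing to limits, we may thus assume $\boldsymbol\theta>0$ and $\inf P>0$. Rescaling the variables one after another, and absorbing positive factors into $\lambda_j$, replaces the parenthesis in (6) by $\kappa_j\zeta_j^4-J_j\zeta_{j-1}\zeta_j$. This rescaling does not depend on $P$.

Put $\rho_j=\eta^{3^{n-j}}$, so that $\rho_{j-1}=\rho_j^3$. Let $\zeta_j=z_j/\rho_j$, and define the affine function

$$F_\eta=c+\sum_{j=1}^n\Big[\lambda_j\frac{G_j}{\rho_j^4}+\alpha_j\frac{X_j}{\rho_j^2}+\beta_j\zeta_j\Big].$$

*Nonnegativity.* For a path, let $R=\max\{1,\max_jN_j^{1/4}/\rho_j\}$. Since $N_j$ is bounded, $\sqrt{N_j}=O(N_j^{1/4})=O(R\rho_j)$. If $\Delta_j=O(R\rho_j^3)$, Lemma 3(b) gives $z_j=O(R\rho_j)$, and Lemma 3(c) gives $\Delta_{j+1}=O(R\rho_{j+1}^3)$. By induction, these bounds hold for all $j$.

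Lemma 3(a) now yields $X_j=O(R^2\rho_j^2)$ and $G_j=N_j+O(R^2\rho_j^4)$. Therefore

$$F_\eta\ge(\min_j\lambda_j)(R^4-1)-O(R^2).$$

This is positive for $R\ge R_0$, where $R_0$ does not depend on $\eta$.

For $R\le R_0$, Lemma 3(c) gives $\mathbf E_j=z_{j-1}\mathbf D_{j-1}+O(\rho_j^6)$ for $j\geq2$. Parts (a) and (b) then give

$$\frac{X_j}{\rho_j^2}=\zeta_j^2+O(\eta),\qquad \frac{G_j}{\rho_j^4}=\frac{N_j}{\rho_j^4}-J_j\zeta_{j-1}\zeta_j+O(\eta),\qquad \frac{N_j}{\rho_j^4}\ge\kappa_j\zeta_j^4-O(\eta). \tag{7}$$

So $F_\eta\ge P(\boldsymbol\zeta)-O(\eta)$ on these paths. Hence $F_\eta\in\mathcal A$ for small $\eta$.

*Values.* Given $\boldsymbol\zeta\in\mathbb R^n$, use Lemma 3(d) successively with $z_j=\rho_j\zeta_j$. The resulting path does not depend on $P$. By induction, it has $\Delta_j=O(\rho_j^3)$ and $N_j/\rho_j^4=\kappa_j\zeta_j^4+O(\eta)$. By (7), the value of $F_\eta$ on it tends to $P(\boldsymbol\zeta)$.

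Thus every finite matrix of values of such polynomials is a limit of matrices of values of $\mathcal A$. □

### 4.2 Sums of Squares

The next lemma adapts Scheiderer's obstruction [16] to curved magnifications.

**Lemma 5** *Let $\mathcal P$ be a family of nonnegative polynomials of degree at most four on $\mathbb R^n$. Suppose that for each $\mathbf b$ in a nonempty open set there are a polynomial map $\varphi(\delta,\mathbf u)$ with $\varphi(0,\cdot)=\mathbf b$, members $P_\delta\in\mathcal P$ and scalars $c_\delta>0$ such that*

$$c_\delta P_\delta(\varphi(\delta,\mathbf u))\to\Pi(\mathbf u)\qquad(\delta\downarrow0)$$

*for all $\mathbf u\in\mathbb R^2$, where $\Pi$ is not a sum of squares of polynomials. Then $\operatorname{rk}\mathcal P=\infty$.*

*Proof* Suppose the rank is $k<\infty$. Divide each column $\boldsymbol\zeta$ by $(1+\|\boldsymbol\zeta\|^2)^2$ and each nonzero row by its supremum. Lemma 2 and Tychonoff's theorem then give a single factorization $P(\boldsymbol\zeta)=\mathbf A_P\cdot\mathbf M(\boldsymbol\zeta)$ for all $P$ and $\boldsymbol\zeta$.

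The pairs $(P,\mathbf A_P)$ span a finite-dimensional space, so finitely many of these equations imply the rest. We may therefore select $\mathbf M(\boldsymbol\zeta)\succeq0$ semialgebraically. Let $\mathbf g(\boldsymbol\zeta)$ list the entries of $\mathbf M(\boldsymbol\zeta)^{1/2}$. Then $P=\|\mathbf B_P\,\mathbf g\|^2$ for constant matrices $\mathbf B_P$. A semialgebraic function is analytic on a dense open set [4], so $\mathbf g$ is analytic near some admissible $\mathbf b$.

For each $\mathbf u$, the vector $\mathbf g_\delta(\mathbf u)=\mathbf g(\varphi(\delta,\mathbf u))$ is analytic in $\delta$ near $0$. Its Taylor coefficients are polynomials in $\mathbf u$. Let $r$ be the dimension of the span of these vectors over the field of meromorphic germs in $\delta$. Among all $r\times r$ minors of all matrices $[\mathbf g_\delta(\mathbf u_1),\dots,\mathbf g_\delta(\mathbf u_r)]$, choose one that vanishes to the least order. Cramer's rule gives

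$$\mathbf g_\delta(\mathbf u)=\sum_{l=1}^r\chi_l(\delta,\mathbf u)\,\mathbf g_\delta(\mathbf u_l).$$

By minimality, $\chi_l$ has no pole at $\delta=0$. Its value there is a fixed multiple of one Taylor coefficient of a minor, and hence a polynomial in $\mathbf u$.

The vectors $\sqrt{c_\delta}\,\mathbf B_{P_\delta}\mathbf g_\delta(\mathbf u_l)$ have squared norms tending to $\Pi(\mathbf u_l)$. Along a subsequence they converge to vectors $\mathbf v_l$. Then $\Pi(\mathbf u)=\|\sum_l\chi_l(0,\mathbf u)\mathbf v_l\|^2$, a contradiction. □

We take $\Pi$ from Ahmadi, Dibek and Hall [1, Theorem 3.2], who prove that

$$17u^6-20u^4+7u^2+18u+18v^4-19v^2-19v+21-20uv \tag{8}$$

is nonnegative and not a sum of squares. Sums of squares of bounded degree form a closed cone, so this remains true after adding a small positive constant.

**Proposition 2** $\operatorname{rk}\mathcal P(1,1,0,1,0,1)=\infty$.

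*Proof* We verify the hypothesis of Lemma 5 at every $\mathbf b\in\mathbb R^6$ with $b_1,b_6>0$ and $b_2,b_4<0$. In the coordinates $w_j=\zeta_j-b_j$, with $w_0=0$, the form (6) becomes

$$\sum_{j=1}^6\lambda_j\big[\theta_j(w_j^4+4b_jw_j^3)-w_{j-1}w_j\big]+\text{any separable quadratic}. \tag{9}$$

*Step 1: a minimum of order six.* Let

$$H(y',y)=6(y'-y)^2+4(y'^3-y^3)+3(y'^4+y^4).$$

It is positive away from the origin, because

$$3H=2\big(3(y'-y)+y'^2+y'y+y^2\big)^2+(y'-y)^2(7y'^2+10y'y+7y^2).$$

Put $w_4=3|b_4|y_4$, $w_6=3b_6y_6$ and $n_1=y_6-y_4+y_4^2-y_4^3$. Give $y_4$ weight one and $n_1$ weight three. Expanding shows that the terms of lowest weight in $H(y_6,y_4)$ are $6n_1^2+8y_4^6$. Thus, near the origin,

$$H(y_6,y_4)=(1+o(1))(6n_1^2+8y_4^6). \tag{10}$$

*Step 2: a minimum of order four.* Put $w_2=3|b_2|y_2$ and $w_1=\ell y_1$, where $\ell=18M|b_2|^3$. Choose $M>6$ so large that $\nu=\ell/b_1>3$. Let

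$$\tilde H(y_1,y_2)=H(y_1,y_2)+(M-6)(y_1-y_2)^2+(\nu-3)y_1^4.$$

Put $n_2=y_1-y_2+6y_2^2/M$ and $K=\nu+3-36/M>0$. With weights one for $y_2$ and two for $n_2$, we find in the same way

$$\tilde H(y_1,y_2)=(1+o(1))(Mn_2^2+Ky_2^4). \tag{11}$$

The cubic and quartic terms of $H(y_6,y_4)+\tilde H(y_1,y_2)$ agree with (9) for $\lambda_1=1/(b_1\ell^3)$ and $\lambda_j=1/(27b_j^4)$, $j=2,4,6$. So does the term $-2My_1y_2=-\lambda_2w_1w_2$.

*Step 3: perturbation.* Add a small constant to (8) and rescale $u,v$ by positive factors. This gives a strictly positive polynomial

$$\Pi(u,v)=8u^6+Kv^4-c_0u^4+Q(u,v)$$

that is not a sum of squares. Here $Q$ is quadratic, with a negative coefficient of $uv$. Define

$$p_\delta=H(y_6,y_4)+\tilde H(y_1,y_2)-c_0\delta^4(y_6-y_4)^2+\delta^{12}Q(y_4/\delta^2,y_2/\delta^3).$$

Write $y_4=\delta^2u$, $y_2=\delta^3v$ and $n_i=\delta^6\hat n_i$. At points tending to the origin, (10) and (11) give

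$$\begin{aligned}\delta^{-12}p_\delta={}&(1+o(1))(6\hat n_1^2+M\hat n_2^2+8u^6+Kv^4)\\&-c_0\big(\delta^2\hat n_1-(1+o(1))u^2\big)^2+Q(u,v).\end{aligned} \tag{12}$$

We claim that $p_\delta>0$ everywhere for small $\delta$. Otherwise, take points with $p_\delta\le0$ along a sequence $\delta\downarrow0$. The sum $H+\tilde H$ is positive off the origin and has a positive definite quartic part. The perturbation is quadratic with coefficients tending to zero. Hence the points tend to the origin.

The first line of (12) dominates the second when $(\hat n_1,\hat n_2,u,v)$ is large, so this vector stays bounded. A limit point satisfies $6\hat n_1^2+M\hat n_2^2+\Pi(u,v)\le0$, which is impossible. This proves the claim.

*Step 4: completing the chain.* The only terms of $p_\delta$ not permitted in (9) are those in $w_2w_4$ and $w_4w_6$. Write them as $-A_j\lambda_{j+1}w_{j-1}w_{j+1}$ for $j=3,5$. Each $A_j$ is a polynomial in $\delta$ and is positive for small $\delta>0$. Set

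$$P_\delta=p_\delta+\sum_{j\in\{3,5\}}\big(w_j-A_jw_{j-1}-\tfrac12\lambda_{j+1}w_{j+1}\big)^2.$$

The squares cancel the two unwanted terms. Their other mixed terms are $-2A_jw_{j-1}w_j$ and $-\lambda_{j+1}w_jw_{j+1}$. So $P_\delta$ is nonnegative and has the form (9), with $\lambda_j=2A_j$ for $j=3,5$.

Define $\varphi(\delta,u,v)$ by $y_4=\delta^2u$, $y_2=\delta^3v$, $n_1=n_2=0$ and the vanishing of both squares. This map is polynomial and equals $\mathbf b$ at $\delta=0$. By (12), $\delta^{-12}P_\delta\circ\varphi\to\Pi$. Lemma 5 applies. □

### 4.3 Reformulation

**Theorem 2** *For every nondegenerate instance with $T\ge12$, (C-RO) has no exact SDP reformulation. Moreover, the least size of an SDP reformulation with relative error $\varepsilon$ tends to infinity as $\varepsilon\downarrow0$.*

*Proof* Suppose reformulations of size at most $k$ exist with arbitrarily small error. Lemma 1 and passage to the limit give $\operatorname{rk}\mathcal A\le k+1$. This contradicts Propositions 1 and 2 with $n=6$. □

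Both theorems persist if the centers also follow the affine recursion of [14] and (1) uses the deviation from the current center. In that case $\mathbf d$ is an invertible affine function of $\mathbf e$, so $(\mathbf x,B)$ only undergoes a linear change of variables.

### 4.4 Application: Constant Coefficients

For time-invariant models with full-dimensional ellipsoids, the theorems identify all exactly representable cases at these horizons.

**Corollary 1** *Let $a_t=a$, $f_t=f$, $\mathbf C_t=\mathbf C$, $r_t=r$ and $\boldsymbol\Sigma_1\succ0$, with $a>0$ or $\mathbf C\succ0$. For $T\ge3$, an exact SOC reformulation exists if and only if $m=1$ or $f=0$. For $T\ge12$, the same holds for SDP reformulations.*

*Proof* If $f=0$, the matrices do not depend on the path, and $h(\mathbf x)=r\sum_t\|\boldsymbol\Sigma_t^{1/2}\mathbf x_t\|$. If $m=1$, one path maximizes all $|e_t|$ simultaneously, and the signs are free. Then $h(\mathbf x)=r\sum_t\sigma_t|x_t|$, where $\sigma_1^2=\Sigma_1$ and $\sigma_{t+1}^2=(a+fr^2)\sigma_t^2+C$. All other cases are nondegenerate, so Theorems 1 and 2 apply. □

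The condition on $a$ and $\mathbf C$ cannot simply be dropped. If both vanish, every $\mathbf e_t$ is parallel to $\mathbf e_1$. Then $h(\mathbf x)$ is the maximum of $r\|\boldsymbol\Sigma_1^{1/2}\sum_t\pm(r\sqrt f)^{t-1}\mathbf x_t\|$ over the signs, which gives a finite SOC system.

## 5 Conclusion

Conservatism in the covariance model of [14] cannot be removed by a better SOC derivation or by a favorable choice of nondegenerate data. With unrestricted decisions, three periods force SOC reformulations to grow as a power of the inverse error. Twelve periods exclude exact SDP reformulations of any size. We do not claim that the exponent $1/20$ is optimal. Theorem 2 gives no growth rate and leaves the horizons $3\le T\le11$ undecided.
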